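# WHERE THE MULTIPLIER RULE FAILS FOR NONREGULAR MIXED CONSTRAINTS WITH CONSTANT LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with $C^\infty$ dynamics and mixed constraints, at $C^\infty$ weak minimizers along which the dynamics and the equality constraints have a constant linearization. We determine exactly which linearizations guarantee a nonzero multiplier, allowing measures and arbitrary distributions. The guarantee fails if and only if $2\le\kappa<n$, where $n$ is the number of states and $\kappa$ is the total order of the zeros at infinity. When $2\le\kappa<\infty$, an arbitrarily small smooth perturbation of the linear system can impose any closed state constraint on all solutions below a prescribed bound. With two additional states, counterexamples can be taken autonomous and polynomial.

**Keywords:** Optimal control, mixed constraints, nonregular problems, degeneracy.

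## 1. INTRODUCTION

The subject of this paper is the problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1))\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.}\\
0=b(t,x(t),u(t))\quad\text{a.e.}\\
0\ge g(t,x(t),u(t))\quad\text{a.e.}\\
(x(0),x(1))\in C,
\end{cases}
$$

with $(f,b,g):[0,1]\times\mathbb R^n\times\mathbb R^k\to\mathbb R^n\times\mathbb R^m\times\mathbb R^{m_g}$. Its *linearization* along a process is

$$\Sigma=(A,B,D,E)=(f_x,f_u,b_x,b_u).$$

De Pinho, Ferreira and Fontes (n.d.), cited below as PFF, consider linear dynamics and active linear mixed inequalities with constant matrices, the control matrix being rank deficient. They show that such constraints conceal pure state constraints, and obtain necessary conditions with measures. They remark that nonlinear dynamics can be allowed, and leave nondegeneracy aside.

Their class contains rank deficient equalities, written as groups of inequalities. The measures can then cancel one another, so that the conditions hold with zero cost multiplier and zero costate. The natural improvement is a rule without this cancellation, that is, a multiplier rule for (P) in which $E$ may lose rank.

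The known rules for (P) do not settle whether this is possible.

- The Dubovitskii–Milyutin theory allows arbitrary nonregular inequalities but requires the equalities to have full rank; see (Dmitruk and Osmolovskii, 2022).
- Becerril and de Pinho (2021) assume a closed image instead. The nondegeneracy conditions of Becerril and Cortez (2026) concern a single inequality.
- Results on differential-algebraic equations of higher index assume a fixed structure near the process (Gerdts, 2006; Kunkel and Mehrmann, 2008), or calmness and a constraint qualification (Li and Ye, 2017).

Linear examples without integrable multipliers are known, such as (Moreira and de Oliveira, 2026, Example 3.8). That example has a measure multiplier.

We give a complete answer for smooth data, smooth minimizers and constant $\Sigma$. It depends on an integer $\kappa$, which is zero exactly when $E$ has rank $m$. The rule survives for $\kappa=1$. For every $\Sigma$ with $2\le\kappa<n$ it fails, even with distributions as multipliers. In the remaining cases it holds for trivial reasons.

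For instance, take $\dot x=u$ in $\mathbb R^3$. If $b$ has linear part $x_1$, the rule holds whatever the smooth higher order terms are. If $b$ has linear part $(x_1,x_2)$, terms vanishing to infinite order at $x=0$ can force $x_3\equiv0$ for all small processes, although the linearization leaves $x_3$ free.

Several ingredients are classical. Invertibility of a derivative at one point does not yield an inverse function theorem in $C^\infty$ (Hamilton, 1982). Our obstruction comes from Euler's equation with a divergent series solution, and is related to the exponentially small terms in delayed loss of stability (Neishtadt, 1987). The positive result rests on a scalar first order equation of the type solved by Moser (1966). What we believe to be new is the classification and the realization of arbitrary hidden state constraints.

Section 2 contains definitions and quoted results. The theorems are stated in Section 3 and proved in Section 4.

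## 2. PRELIMINARIES

Smooth means $C^\infty$, and $\|\cdot\|$ is the supremum norm. We write $N_C$ and $\partial l$ for the limiting normal cone and subdifferential at the reference endpoints. A bar over a function denotes evaluation along the reference process. We identify $\mathbb C$ with $\mathbb R^2$, so that $\zeta=\zeta_1+\mathrm i\zeta_2$.

A *solution* is a pair $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, such that $\dot x=f$ and $b=0$ a.e. A *process* is a solution satisfying the other constraints of (P). A *weak minimizer* minimizes the cost among the processes uniformly close to it in $(x,u)$. We assume:

**H1.** The functions $f,b,g$ and the reference process are smooth.

**H2.** The set $C$ is closed and $l$ is locally Lipschitz.

After a translation, the reference process is $(0,0)$. For smooth pairs put

$$\mathcal L(x,u)=(\dot x-Ax-Bu,\ Dx+Eu).$$

**Definition 2.1.** A *multiplier* is a tuple $(\lambda,\xi,\mu,p,q)$ such that

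i. $\lambda\ge0$ and $\xi\in\lambda\partial l+N_C$;

ii. each $\mu_j$ is a nonnegative Radon measure supported in $\{t:\bar g_j(t)=0\}$;

iii. $(p,q)$ is a distribution, that is, a continuous linear functional on $C^\infty([0,1];\mathbb R^{n+m})$;

iv. $\Lambda(x,u)+\langle(p,q),\mathcal L(x,u)\rangle=0$ for all smooth $(x,u)$, where

$$\Lambda(x,u)=\xi\cdot(x(0),x(1))+\int_{[0,1]}(\bar g_xx+\bar g_uu)\cdot d\mu .$$

Condition iv is the weak form of the adjoint equation, the stationarity condition and the transversality condition. Finitely additive multipliers are covered through their action on smooth functions.

For constant $\Sigma$ let $m_e=\operatorname{rank}E$ and $G(s)=E+D(sI-A)^{-1}B$. The *defect* $\kappa$ is defined by

$$\det G(s)G(s)^T\sim c_0\,s^{-2\kappa}\quad(s\to+\infty),\qquad c_0>0,$$

with $\kappa=\infty$ if the determinant vanishes identically. A finite $\kappa$ is the total order of the zeros of $G$ at infinity. We use the canonical form of right invertible linear systems.

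**Theorem 2.2** (Morse, 1973; Molinari, 1978). *Let $\Sigma$ be constant with $\kappa<\infty$. By changes of basis in $x$, $u$ and $b$, a linear state feedback, and addition of a constant matrix multiple of $b$ to $f$, the linear system takes the form*

$$\dot\eta=A_0\eta+B_0u_0,\qquad \dot y_{i,j}=y_{i,j+1}\ \ (0\le j<\kappa_i),\qquad b_i=y_{i,0},\tag{1}$$

*for $i=1,\dots,m$. The controls are $u_0$ and the $y_{i,\kappa_i}$, and the other variables are states. Moreover $\kappa_1\ge\dots\ge\kappa_m\ge0$ and $\sum\kappa_i=\kappa$.*

Thus $\eta\in\mathbb R^{n-\kappa}$, and exactly $m-m_e$ of the $\kappa_i$ are positive. The same operations apply to nonlinear $f$ and $b$. They transform solutions by an invertible linear map, and compose $\mathcal L$ with invertible matrices.

In the form (1), the equation $\mathcal L(x,u)=(\alpha,\beta)$ is solved by taking $y_{i,0}=\beta_i$, $y_{i,j+1}=\dot y_{i,j}-\alpha_{i,j}$, $u_0=0$ and $\eta(0)=0$. Hence

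$$\kappa<\infty\ \Longrightarrow\ \mathcal L\text{ has a continuous linear right inverse on }C^\infty.\tag{2}$$

We also need the finite dimensional multiplier rule.

**Theorem 2.3** (Vinter, 2000, Chapter 5). *Let $J$ and $H$ be locally Lipschitz maps between Euclidean spaces, with $J$ real valued, and let $\Omega$ be closed. If $0$ locally minimizes $J$ subject to $H\in\Omega$, there are $\lambda\ge0$ and $\nu\in N_\Omega(H(0))$, not both zero, with $0\in\partial(\lambda J+\nu\cdot H)(0)$.*

## 3. MAIN RESULTS

We say that *the multiplier rule holds for* $\Sigma$ if, under H1–H2, every weak minimizer with linearization $\Sigma$, of every problem (P), has a nonzero multiplier.

**Theorem 3.1.** *Let $\Sigma$ be constant.*

*i. The multiplier rule fails for $\Sigma$ if and only if $2\le\kappa<n$.*

*ii. Among problems with linear equality constraint $b=Dx+Eu$, it fails if and only if $m-m_e+2\le\kappa<n$.*

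*In each failing case there is a counterexample with free endpoints, linear cost, no inequality constraints, and $f,b$ affine in $u$.*

For $\kappa=n$ and $\kappa=\infty$, the proof produces multipliers without using optimality, so the rule carries no information there. The failures are explained by the next theorem.

**Theorem 3.2.** *Let $\Sigma$ be constant with $2\le\kappa<\infty$. Let $X\subset[0,1]\times\mathbb R^n$ be any closed set and let $M>0$. There are smooth functions $\varphi_f,\varphi_b$ of $(t,x,u)$, affine in $u$ and vanishing with all their derivatives on $X\times\mathbb R^k$, with the following property. A pair with $\|x\|,\|u\|\le M$ solves*

$$\dot x=Ax+Bu+\varphi_f,\qquad 0=Dx+Eu+\varphi_b$$

*if and only if*

$$\dot x=Ax+Bu,\qquad 0=Dx+Eu,\qquad (t,x(t))\in X\ \text{ for all }t.$$

*The perturbations can be taken arbitrarily close to zero in the topology of uniform convergence of all derivatives on compact sets. If $\kappa\ge m-m_e+2$, one can take $\varphi_b=0$.*

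With $X=[0,1]\times\{0\}$, the zero process becomes a weak minimizer for every cost. Consider any necessary condition that is valid for all smooth problems and uses $f,b$ only through their derivatives, of any order, along the process. For the linear systems of Theorem 3.2, it must accept the zero process whatever the cost.

Failure does not require flat terms or time dependence.

**Theorem 3.3.** *Let $\Sigma$ be constant with $2\le\kappa<\infty$. Adjoin two states satisfying $\dot\zeta=4\pi\mathrm i\zeta$, which leaves $\kappa$ unchanged. The enlarged system is the linearization at zero of an autonomous problem with free endpoints, linear cost, no inequalities and polynomial $f,b$ of degree at most three, such that the zero process*

*i. minimizes the cost among all processes with uniformly small state, and*

*ii. has no nonzero multiplier.*

*If $\kappa\ge m-m_e+2$, then $b$ can be taken linear.*

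The positive result for $\kappa=1$ extends to time dependent linearizations under the following hypothesis.

**AH.** There is a smooth nowhere vanishing $c:[0,1]\to\mathbb R^m$ such that, for all $t$,

$$c^TE=0,\qquad \operatorname{rank}\begin{bmatrix}E\\ c^TDB\end{bmatrix}=m.$$

For constant $\Sigma$, the form (1) shows that AH means $\kappa=1$. Nothing is assumed about the rank of $b_u$ off the process, or about the regularity of the inequalities.

**Theorem 3.4.** *Under H1, H2 and AH, every weak minimizer has a multiplier with $(\lambda,\xi,\mu)\ne0$. If $\bar g_u=0$, in particular if there are no inequalities, then $p$ is a function of bounded variation, and $q$ is a bounded function plus $c$ times a signed measure.*

We make no claim of a classification for analytic data or for time dependent $\Sigma$.

**Example 3.5.** The failure occurs with constraints satisfying the hypotheses AH1–AH2 of PFF. Take states $\zeta,z,y\in\mathbb C$, a control $u\in\mathbb R^4$ and free endpoints. Minimize $\zeta_1(0)$ subject to

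$$\dot\zeta=4\pi\mathrm i\zeta,\qquad \dot z=u_1+\mathrm iu_2,\qquad \dot y=z-\zeta^2-\zeta(u_1+\mathrm iu_2),$$

$$u_3\le0,\qquad y_1-u_3\le0,\qquad y_2-u_3\le0,\qquad -y_1-y_2-u_3\le0.$$

In their notation, $m_e=1$ and $Q=(1,1,1)^T$. The constraints force $u_3=0$ and $y=0$, so $z=\zeta^2+\zeta\dot z$. By Lemma 4.1(a) below, $\zeta=0$ whenever $\|z\|\le1/(16\pi)$. Hence the zero process is a weak minimizer.

Write the conditions of PFF's Theorem 3.1 for the linearized dynamics, with $p$ denoting their costate of bounded variation. Integration by parts gives

$$\lambda\zeta_1(0)+\langle p,\dot x-Ax-Bu\rangle-\langle r,u_3\rangle+\langle\mu_1-\mu_3,y_1\rangle+\langle\mu_2-\mu_3,y_2\rangle=0$$

for all smooth $x=(\zeta,z,y)$ and $u$. Testing with $\zeta=e^{4\pi\mathrm it}$ and all other variables zero yields $\lambda=0$. The map $(x,u)\mapsto(\dot x-Ax-Bu,u_3,y)$ is onto $C^\infty$, so $p=0$, $r=0$ and $\mu_1=\mu_2=\mu_3$. Only the cancelling multipliers remain, even if $p,r,\mu_j$ may be arbitrary distributions.

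## 4. PROOF OF MAIN RESULTS

### 4.1 Two equations without small solutions

**Lemma 4.1.** *Let $\omega>0$ and $0<\varepsilon\le1$. Let $\dot\zeta=\mathrm i\omega\zeta$ and $|\zeta|=\varepsilon$ on a compact interval $I$ of length $4\pi/\omega$.*

*(a) If $z\in W^{1,1}(I;\mathbb C)$ satisfies $z=\zeta^2+\zeta\dot z$ a.e., then*

$$\|z\|\ge\pi\omega^{-2}e^{1/(\omega\varepsilon)}.$$

*(b) If $y\in W^{2,1}(I;\mathbb R)$ satisfies*

$$(1+\omega\zeta_2)(y-2\zeta_1\dot y)+\big(\zeta_1^2+\tfrac9{16}|\zeta|^2\big)\ddot y=|\zeta|^2\quad\text{a.e.},\tag{3}$$

*then*

$$\max\{\|y\|,\|\dot y\|\}\ge\frac\varepsilon\omega\Big(\frac32\Big)^{4/(5\omega\varepsilon)}.$$

*For fixed $\omega$, both bounds tend to infinity as $\varepsilon\to0$.*

**Proof.** Choose a period $I_0\subset I$, of length $2\pi/\omega$, at both ends of which $\zeta=\mathrm i\varepsilon$.

(a) The function $\psi=\exp(1/(\mathrm i\omega\zeta))$ satisfies $\dot\psi=-\psi/\zeta$. Therefore $\frac d{dt}(\psi z)=-\psi\zeta$. In the expansion of $\psi\zeta$ in powers of $\zeta$, only the constant term has nonzero integral over $I_0$, so

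$$\int_{I_0}\psi\zeta\,dt=\frac{2\pi}{\mathrm i\omega^2}.$$

At the ends of $I_0$ we have $\psi=e^{-1/(\omega\varepsilon)}$. Thus $2\pi\omega^{-2}\le2\|z\|e^{-1/(\omega\varepsilon)}$.

(b) Put $Z=\zeta_1+\frac34\mathrm i\varepsilon$ and $z=|Z|^2\dot y-Zy$. Since $\dot Z=-\omega\zeta_2$, the left side of (3) equals $\dot z-z/Z$. Set

$$\tau=\frac\zeta\varepsilon,\qquad s(\tau)=\frac{2\mathrm i-4\tau}{\tau+2\mathrm i},\qquad \gamma=\frac4{5\omega\varepsilon}.$$

From $Z=\varepsilon(\tau-\frac{\mathrm i}2)(\tau+2\mathrm i)/(2\tau)$ and $\dot\tau=\mathrm i\omega\tau$ we obtain $\gamma\dot s/s=-1/Z$.

In the closed unit disc, $s(\tau)\in(-\infty,0]$ exactly on the segment $[\mathrm i/2,\mathrm i]$, and $|s|\le2/3$ there. Let $\psi=s^\gamma$ be the principal power in the interior of $I_0$, extended to the ends by continuity. Then

$$\frac d{dt}(\psi z)=\varepsilon^2\psi,\qquad \int_{I_0}\psi\,dt=\frac1{\mathrm i\omega}\int_{|\tau|=1}s^\gamma\,\frac{d\tau}\tau .$$

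Apply the residue theorem in the disc slit along that segment. The residue at $0$ is $s(0)^\gamma=1$, and each side of the slit contributes at most $\log2$ in modulus. Hence

$$\Big|\int_{I_0}\psi\,dt\Big|\ge\frac{2\pi-2\log2}\omega>\frac4\omega .$$

Let $Y=\max\{\|y\|,\|\dot y\|\}$. At the ends of $I_0$ we have $|\psi|=(2/3)^\gamma$ and $|Z|=3\varepsilon/4$, so $|z|\le2\varepsilon Y$. It follows that $4\varepsilon^2/\omega\le4\varepsilon Y(2/3)^\gamma$. □

### 4.2 Proof of Theorems 3.2 and 3.3

We may work in the form (1), after transforming $X$ and enlarging $M$. Set $j_0=1$ if $\kappa\ge m-m_e+2$, and $j_0=0$ otherwise. In both cases $\sum_i\max\{\kappa_i-j_0,0\}\ge2$, so one of the following alternatives applies.

(a) $\kappa_1\ge\kappa_2\ge j_0+1$. Define $\Phi_\omega(\zeta,x,u)\in\mathbb C=\mathbb R^2$ by

$$\Phi_\omega=\zeta^2+\zeta\,(y_{1,j_0+1}+\mathrm iy_{2,j_0+1}).$$

(b) $\kappa_1\ge j_0+2$. Define $\Phi_\omega(\zeta,x,u)\in\mathbb R$ by

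$$\Phi_\omega=|\zeta|^2-\omega\zeta_2\,y_{1,j_0}+2\zeta_1(1+\omega\zeta_2)\,y_{1,j_0+1}-\big(\zeta_1^2+\tfrac9{16}|\zeta|^2\big)y_{1,j_0+2}.$$

The polynomial $\Phi_\omega$ is affine in $u$, vanishes at $\zeta=0$, and has only terms of degrees two and three.

Below, $i\in\{1,2\}$ in case (a) and $i=1$ in case (b). To *insert* a function $\phi=(\phi_i)$ in (1) means:

- if $j_0=0$, to replace $b_i=y_{i,0}$ by $b_i=y_{i,0}-\phi_i$;
- if $j_0=1$, to replace $\dot y_{i,0}=y_{i,1}$ by $\dot y_{i,0}=y_{i,1}-\phi_i$, leaving $b$ unchanged.

In either case every solution of the new system satisfies

$$y_{i,j_0}=\phi_i,\qquad \dot y_{i,j}=y_{i,j+1}\quad(j_0\le j<\kappa_i).\tag{4}$$

Suppose that $\phi=\Phi_\omega(\zeta(t),x,u)$ along a solution on an interval $I$, with $\zeta$ and $I$ as in Lemma 4.1. Then (4) gives the equation of that lemma, for $z=y_{1,j_0}+\mathrm iy_{2,j_0}$ or for $y=y_{1,j_0}$. The quantities estimated there are state components. So the lemma gives a lower bound for $\|x\|$.

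*Proof of Theorem 3.3.* Adjoin $\zeta$, insert $\Phi_{4\pi}$, and take $l=\zeta_1(0)$. The insertion does not change the linearization.

Choose $\varepsilon_0\in(0,1]$ so that the bounds of Lemma 4.1, with $\omega=4\pi$, exceed $1$ for $0<\varepsilon\le\varepsilon_0$. Every solution with $\|x\|\le1$ and $|\zeta(0)|\le\varepsilon_0$ then has $\zeta=0$. This proves i.

A multiplier has $\xi=\lambda\nabla l$. Testing Definition 2.1(iv) with $\zeta=e^{4\pi\mathrm it}$ and $(x,u)=0$ gives $\lambda=0$, hence $\xi=0$. By (2), $\mathcal L$ is onto, so $(p,q)=0$. □

*Proof of Theorem 3.2.* We place copies of the obstruction in disjoint regions outside $X$, so that every bounded solution leaving $X$ spends two periods in one of them.

Let $\rho(t,x)=\min\{1,\operatorname{dist}((t,x),X)\}$. The function $\phi$ to be inserted will satisfy $|\phi|\le1$ for $|x|,|u|\le M$. Along any solution bounded by $M$, the function $\rho(t,x(t))$ will therefore have a Lipschitz constant $L\ge1$ depending only on $\Sigma$ and $M$.

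For $N=0,1,\dots$ choose a smooth $\chi_N(t,x)$ that equals $1$ on $\{2^{-N-2}\le\rho\le2^{-N+1}\}$ and vanishes outside $\{2^{-N-3}<\rho<2^{-N+2}\}$. Then $\chi_N\chi_{N'}=0$ when $|N-N'|\ge5$.

Put $\tau_N=2^{-N-3}/L$. Choose pairwise disjoint finite sets $T_N\subset(0,1)$ such that every point of $[0,1]$ is within $\tau_N$ of $T_N$. Choose $\delta_N\in(0,\tau_N]$ with

$$4\delta_N<\operatorname{dist}\Big(T_N,\ \{0,1\}\cup\bigcup_{0<|N'-N|\le4}T_{N'}\Big).$$

Let $\vartheta_N(t)$ be smooth, equal to $1$ within distance $\delta_N$ of $T_N$ and to $0$ beyond distance $2\delta_N$. At any point, at most one of the products $\chi_N\vartheta_N$ is nonzero. With $\omega_N=2\pi/\delta_N$, define

$$\phi=\sum_{N\ge0}\phi^N,\qquad \phi^N=\chi_N(t,x)\,\vartheta_N(t)\,\Phi_{\omega_N}\big(\varepsilon_Ne^{\mathrm i\omega_Nt},x,u\big).$$

Fix an integer $N_0\ge\max\{1,M\}$. Since $\Phi_\omega$ vanishes at $\zeta=0$, we can take $\varepsilon_N\in(0,1]$ so small that:

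- all derivatives of $\phi^N$ of orders $0,\dots,N+N_0$ are bounded by $2^{-N-N_0}$ for $|x|,|u|\le N+N_0$;
- the bounds of Lemma 4.1 for $(\omega_N,\varepsilon_N)$ exceed $M$.

The series converges with all derivatives on compact sets. Its sum satisfies $|\phi|\le1$ for $|x|,|u|\le M$, and lies in any prescribed neighborhood of zero if $N_0$ is large. Each term vanishes near $X\times\mathbb R^k$, so all derivatives of $\phi$ vanish on that set.

Insert $\phi$. Suppose that a solution bounded by $M$ has $(t_0,x(t_0))\notin X$. Choose $N$ with

$$2^{-N-1}<\rho(t_0,x(t_0))\le2^{-N},$$

and choose $t_1\in T_N$ with $|t_1-t_0|\le\tau_N$. On $I=[t_1-\delta_N,t_1+\delta_N]\subset[0,1]$, the function $\rho(t,x(t))$ differs from its value at $t_0$ by at most $2L\tau_N=2^{-N-2}$. Hence $\chi_N\vartheta_N=1$ along the solution on $I$, and the other terms of the series vanish there. As $I$ has length $4\pi/\omega_N$, Lemma 4.1 gives $\|x\|>M$, a contradiction.

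Every solution bounded by $M$ therefore stays in $X$. There $\phi=0$, so the perturbed and linear systems coincide. This proves both implications. □

### 4.3 Proof of Theorem 3.4

We say that the system $(f,b)$ has *property* (T) if the following holds. For every finite dimensional space $\Theta\subset\ker\mathcal L$ of smooth pairs, there is a map $\Gamma$ from a neighborhood of $0$ in $\Theta$ to $C([0,1];\mathbb R^{n+k})$ such that

- the values of $\Gamma$ are solutions, and $\Gamma(0)=0$;
- $\Gamma$ is strictly differentiable at $0$, with $\Gamma'(0)\theta=\theta$.

To establish it we solve a scalar equation whose leading coefficient may vanish or change sign.

**Lemma 4.2.** *To Lipschitz functions $a,h:[0,1]\to\mathbb R$ with $\operatorname{Lip}a\le\frac12$ one can associate a Lipschitz solution $v=R(a,h)$ of $v-a\dot v=h$ a.e., so that*

$$\|v\|\le\|h\|,\qquad \operatorname{Lip}v\le2\operatorname{Lip}h,$$

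$$\|R(a,h)-R(a',h')\|\le\|h-h'\|+4\operatorname{Lip}(h)\,\|a-a'\|.$$

**Proof.** Extend $a$ and $h$ to $\mathbb R$ by their endpoint values. Let $P_s$ be the flow of the vector field $a$, and put

$$v(t)=\int_0^\infty e^{-s}h(P_st)\,ds.$$

Gronwall's inequality gives $|P_st-P_st'|\le e^{s/2}|t-t'|$. If $P'_s$ is the flow of $a'$, it also gives $|P_st-P'_st|\le se^{s/2}\|a-a'\|$. The three estimates follow by integration.

Finally, $v(P_\tau t)=e^\tau\int_\tau^\infty e^{-s}h(P_st)\,ds$. Differentiating at $\tau=0$ gives $a\dot v=v-h$ wherever $v$ is differentiable. □

**Proposition 4.3.** *Assume H1. If AH holds, or if $E(t)$ has rank $m$ for all $t$, then (T) holds.*

**Proof.** Assume AH. Complete $c^T$, as last row, to a smooth invertible matrix $S(t)$. Write $Sb=(b_e,b_s)$ with $b_s$ scalar, let $D_e,E_e$ be the derivatives of $b_e$ along the process, and put $\hat d=c^TD$. The rows of $E_e$ and $\hat dB$ are independent. Complete them by smooth rows $W(t)$ to an invertible matrix.

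By the implicit function theorem, the equations

$$b_e(t,x,u)=0,\qquad \dot{\hat d}\,x+\hat d\,f(t,x,u)=v,\qquad Wu=w$$

have a smooth solution $u=U(t,x,v,w)$ for $t\in[0,1]$ and small $(x,v,w)$, with $U(t,0,0,0)=0$. Put $F=f(t,x,U)$. Along $\dot x=F$ we have $\frac d{dt}(\hat dx)=v$. Since $c^TE=0$,

$$b_s(t,x,U)=\hat dx-\Psi(t,x,v,w),$$

where $\Psi$ and its first derivatives vanish at $(t,0,0,0)$ for all $t$.

Fix $e\in\mathbb R^n$ with $\hat d(0)e=1$. For $\theta=(x_\theta,u_\theta)\in\Theta$ put $w=Wu_\theta$, and note that $\hat dx_\theta=0$. Given a small number $\sigma$ and a small Lipschitz function $v$, let $x$ solve

$$\dot x=F(t,x,v,w),\qquad x(0)=x_\theta(0)+\sigma e.$$

The Lipschitz function $\hat dx-\Psi$ vanishes identically if and only if its initial value and its derivative vanish. These conditions read

$$\sigma=\Psi|_{t=0},\qquad v-a\dot v=h,$$

where $a=\Psi_v$ and $h=\Psi_t+\Psi_xF+\Psi_w\dot w$ are evaluated along $(x,v,w)$. It suffices to find a fixed point of

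$$\mathcal T_\theta(\sigma,v)=\big(\Psi|_{t=0},\ R(a,h)\big).$$

Let $\mathcal K_\delta$ be the set of $(\sigma,v)$ with $|\sigma|,\|v\|,\operatorname{Lip}v\le\delta$. It is complete for the norm $|\sigma|+\|v\|$. Below, $K$ denotes constants independent of small $\delta$.

Take $|\theta|\le\delta$ and $(\sigma,v)\in\mathcal K_\delta$. As $\Theta$ is finite dimensional, the function $z=(x,v,w,\dot w)$ satisfies $\|z\|+\operatorname{Lip}z\le K\delta$. The quantities $a,h,\Psi$ are smooth functions of $(t,z)$. At $z=0$, all three vanish, as do the first derivatives of $h$ and $\Psi$. Therefore

$$\operatorname{Lip}a\le K\delta,\qquad \|\Psi\|+\|h\|+\operatorname{Lip}h\le K\delta^2.$$

For a second such triple put $\Delta=|\theta-\theta'|+|\sigma-\sigma'|+\|v-v'\|$. Gronwall's inequality gives $\|z-z'\|\le K\Delta$, whence

$$\|a-a'\|\le K\Delta,\qquad \|\Psi-\Psi'\|+\|h-h'\|\le K\delta\Delta.$$

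By Lemma 4.2, $\mathcal T_\theta$ maps $\mathcal K_\delta$ into $\mathcal K_{K\delta^2}$, and

$$\|\mathcal T_\theta(\sigma,v)-\mathcal T_{\theta'}(\sigma',v')\|\le K\delta\Delta.$$

Choose $\delta_0$ small, with $K\delta_0\le\frac12$. For $|\theta|\le\delta_0$ there is a unique fixed point $(\sigma_\theta,v_\theta)\in\mathcal K_{\delta_0}$. By uniqueness, it lies in $\mathcal K_\delta$ whenever $|\theta|\le\delta\le\delta_0$. Hence

$$|\sigma_\theta-\sigma_{\theta'}|+\|v_\theta-v_{\theta'}\|\le2K\delta\,|\theta-\theta'|\qquad(|\theta|,|\theta'|\le\delta).$$

So the fixed point vanishes at $\theta=0$ and has strict derivative zero there.

The map $(\theta,\sigma,v)\mapsto(x,U(\cdot,x,v,w))$ is $C^1$ near zero from $\Theta\times\mathbb R\times C([0,1])$ to the continuous functions. Its derivative at zero sends $(\theta,0,0)$ to $\theta$, because $\theta$ satisfies the linearized defining equations with $v=0$ and $\sigma=0$. Composing with the fixed point gives $\Gamma$.

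If $E$ has rank $m$, take $b_e=b$ and omit $b_s$, $v$ and $\sigma$. No fixed point is needed. □

**Proposition 4.4.** *Assume H1, H2 and (T), and suppose that $\mathcal L$ has a continuous linear right inverse $\mathcal R$ on $C^\infty$. If the reference process is a weak minimizer, it has a multiplier with $(\lambda,\xi,\mu)\ne0$ and $(p,q)=-\Lambda\circ\mathcal R$.*

**Proof.** Fix $\Theta$ and $\Gamma$ as in (T). Let $e(\theta)\in\mathbb R^{2n}$ be the state endpoints of $\Gamma(\theta)$, and put

$$\gamma(\theta)=\max_{t,j}g_j(t,\Gamma(\theta)(t)).$$

Omit $\gamma$ if there are no inequalities. Both maps are Lipschitz near $0$, and $0$ locally minimizes $l\circ e$ subject to $e\in C$ and $\gamma\le0$.

Apply Theorem 2.3 with the sum and chain rules. As $e$ is strictly differentiable at $0$, there are $\lambda,\nu_0\ge0$, $\nu\in N_C$ and $\xi\in\lambda\partial l+\nu$ such that

$$\lambda+|\nu|+\nu_0=1,\qquad \nu_0\gamma(0)=0,\qquad 0\in e'(0)^T\xi+\nu_0\operatorname{co}\partial\gamma(0).$$

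The function $\gamma$ is the composition of a map strictly differentiable at $0$ with the maximum functional on continuous functions of $(t,j)$. The subgradients of that convex functional are the probability measures carried by the maximizers. By (Clarke, 1983, Theorem 2.3.10), each element of $\operatorname{co}\partial\gamma(0)$ is such a measure composed with the derivative of the inner map. We obtain $\mu$ as in Definition 2.1(ii), of total mass $\nu_0$, such that $\Lambda=0$ on $\Theta$.

The tuples $(\lambda,\nu,\xi,\mu)$ satisfying these sign, support, inclusion and normalization conditions form a compact set, with the weak* topology for $\mu$. For each $\theta\in\ker\mathcal L$, the equation $\Lambda(\theta)=0$ defines a closed subset. We have shown that any finitely many of these subsets intersect. Hence one tuple has $\Lambda=0$ on all of $\ker\mathcal L$.

Since $I-\mathcal R\mathcal L$ takes values in $\ker\mathcal L$, we get $\Lambda=\Lambda\mathcal R\mathcal L$. This is Definition 2.1(iv). Finally $(\lambda,\xi,\mu)\neq0$, because $\xi=\nu$ when $\lambda=0$. □

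*Proof of Theorem 3.4.* We use the notation of Proposition 4.3 to construct $\mathcal R$. Given smooth $(\alpha,\beta)$, write $S\beta=(\beta_e,\beta_s)$. Solve $\dot x=Ax+Bu+\alpha$ with $x(0)=\beta_s(0)e$, where $u$ is determined by

$$D_ex+E_eu=\beta_e,\qquad \dot{\hat d}\,x+\hat d\,(Ax+Bu+\alpha)=\dot\beta_s,\qquad Wu=0.$$

Then $\hat dx=\beta_s$, so $\mathcal L(x,u)=(\alpha,\beta)$. This defines a continuous linear right inverse, and Propositions 4.3 and 4.4 give the multiplier.

In the variation of constants formula for $x$, integrate the term containing $\dot\beta_s$ by parts. This gives

$$\|x\|\le K\big(\|\alpha\|_{L^1}+\|\beta_e\|_{L^1}+\|\beta_s\|\big).$$

If $\bar g_u=0$, then $|\Lambda(x,u)|\le K\|x\|$. It follows that $p\in L^\infty$ and that $q$ has the stated form. Testing Definition 2.1(iv) with $u=0$ and $x$ compactly supported in $(0,1)$ gives $|\int p\cdot\dot x\,dt|\le K\|x\|$. So $p$ has a representative of bounded variation. □

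### 4.4 Proof of Theorem 3.1

*The failing cases.* Let $2\le\kappa<n$. Apply Theorem 3.2 with $X=[0,1]\times\{0\}$ and $M=1$, taking $\varphi_b=0$ if $\kappa\ge m-m_e+2$. The resulting system has linearization $\Sigma$ at zero, and every solution bounded by $1$ has $x=0$.

Since $\kappa<n$, the variable $\eta$ in (1) is present. Take free endpoints, no inequalities and $l=\eta_1(0)$. The zero process is a weak minimizer. The space $\ker\mathcal L$ contains a pair with $\eta_1(0)=1$, so every multiplier has $\lambda=0$ and $\xi=0$. By (2), also $(p,q)=0$.

*The case $\kappa\le1$.* In the form (1), either $E$ has rank $m$, or AH holds with $c=(1,0,\dots,0)^T$. Apply (2) and Propositions 4.3 and 4.4.

*The case of linear $b$ and $\kappa\le m-m_e+1$.* In the coordinates of (1) the constraint is exactly $y_{i,0}=0$ for all $i$. For $i\le m-m_e$, set the state $y_{i,0}$ equal to zero everywhere, and replace its differential equation by the constraint that the right side vanish.

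The reduced system has the same solutions and the same linearized solutions, once the zero components are restored. Its linearization has the form (1) with lengths $\max\{\kappa_i-1,0\}$, hence defect $\kappa-(m-m_e)\le1$. By Proposition 4.3 it has property (T), and so does the original system. Apply (2) and Proposition 4.4 to the latter.

*The case $\kappa=n$.* By (1), every pair in $\ker\mathcal L$ has $x=0$. Take $\lambda=1$, any $\xi\in\partial l$, and $\mu=0$. Then $\Lambda$ vanishes on $\ker\mathcal L$, and $(p,q)=-\Lambda\circ\mathcal R$ completes a multiplier.

*The case $\kappa=\infty$.* We have $\mathcal L=\mathcal P(d/dt)$, where

$$\mathcal P(s)=\begin{bmatrix}sI-A&-B\\ D&E\end{bmatrix}$$

has rank $n+\operatorname{rank}G<n+m$ over the rational functions. Choose a nonzero polynomial row $\varrho(s)$ with $\varrho\mathcal P=0$. Set $\langle(p,q),h\rangle=(\varrho(d/dt)h)(0)$ and $(\lambda,\xi,\mu)=0$. This is a nonzero multiplier.

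These cases exhaust parts i and ii. □

## 5. REFERENCES

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M.d.R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

de Pinho, M.d.R., M. M. A. Ferreira and F. A. C. C. Fontes (n.d.). Optimal control problems with nonregular mixed constraints.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

Gerdts, M. (2006). Local minimum principle for optimal control problems subject to differential-algebraic equations of index two. *J. Optim. Theory Appl.* **130**.

Hamilton, R. S. (1982). The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* **7**, 65–222.

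Kunkel, P. and V. Mehrmann (2008). Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index. *Math. Control Signals Systems* **20**, 227–269.

Li, A. and J. J. Ye (2017). Necessary optimality conditions for implicit control systems with applications to control of differential algebraic equations. arXiv:1709.01392.

Molinari, B. P. (1978). Structural invariants of linear multivariable systems. *Internat. J. Control* **28**, 493–510.

Moreira, R. B. and V. A. de Oliveira (2026). A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.

Morse, A. S. (1973). Structural invariants of linear multivariable systems. *SIAM J. Control* **11**, 446–465.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20**, 265–315.

Neishtadt, A. I. (1987). Persistence of stability loss for dynamical bifurcations I. *Differential Equations* **23**.

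Vinter, R. B. (2000). *Optimal Control*. Birkhäuser, Boston.
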